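# The last switch of constrained primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the hybrid automaton of the primal-dual dynamics stops switching. We consider a nondegenerate linear program in $n\ge2$ variables, made strictly concave by a perturbation of size $\gamma$. Approaching the optimizer takes a time of order at least $1/\gamma$. We show that the mode settles much earlier. For almost all data, the worst-case time of the last switch is either of order $\gamma^{-(n+1)/(n+3)}$ or equal to $\gamma^{-(n-1)/(n+1)+o(1)}$, and a comparison of two explicit polytopes decides which. Both laws are cases of one formula involving the Diophantine exponent of the singular values of the optimal basis. In the first case we also find, on an open set of initial conditions, the leading constants for the settling time and the number of switches. For $\gamma=0$, these solutions reactivate a strictly slack constraint forever.

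## 1. Introduction

The primal-dual dynamics [1] solves a concave program by gradient ascent in the primal variables and projected gradient descent in the multipliers. The set of multipliers held at zero by the projection is a discrete state, or mode, which turns the dynamics into a hybrid automaton [2]. Cherukuri, Mallada, and Cortés [3] observed that a trajectory grazing a switching surface makes this automaton discontinuous. They then proved convergence for strictly concave objectives by an argument that bypasses the mode.

Our aim is to determine how long the mode keeps changing. We do so when strict concavity is weak, that is, for a linear program with a strictly concave perturbation of size $\gamma$.

The closest results concern active-set identification. Lu and Yang [4] bound the identification time of the primal-dual hybrid gradient method for linear programs, and Díaz et al. [5] treat general convex programs and several algorithms. Saoud [6] gives deadlines for a continuous-time flow in sparse regression. These bounds confine the state to a ball on which the relevant multipliers and slacks keep their signs. In our setting, entering such a ball around the optimizer can take a time of order $1/\gamma$ or more. Without strict concavity, Holding and Lestas [7] show that the limiting solutions obey a linear equation on a face of the state space. Their description is qualitative, and we know of no earlier rate of approach to these solutions or count of the switches along the way.

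Our first contribution is the exact exponent of the settling time (Theorem 4.8). It is smaller than one, depends on the dimension and on the arithmetic of the constraint matrix, and can be changed by a redundant constraint. Our second contribution is a set of asymptotic formulas, with explicit constants, for the settling time and the number of switches (Theorem 4.7). These include a sharp rate of approach to the limit set of [7] when $\gamma=0$.

The reason behind both results is that grazing governs the long-time behavior. Solutions wind around tori that protrude slightly through a switching surface. When the surface belongs to a slack constraint, a protrusion of size $\epsilon$ is visited at a rate of order $\epsilon^{(n-1)/2}$, and each visit removes an amount of order $\epsilon^2$. The perturbation removes it at a rate of order $\gamma$, and the two effects balance at $\epsilon\approx\gamma^{2/(n+3)}$. The proofs adapt three classical tools: ergodization times [9], expansions near grazing [10], and averaging [11].

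Section 2 collects notation and facts on torus flows. Section 3 formulates the problem and gives an example. Section 4 contains the analysis, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We let $[a]^+_b=a$ if $b>0$ and $[a]^+_0=a^+=\max\{a,0\}$, componentwise for vectors. Norms are Euclidean, and $\mathbf i$ is the imaginary unit. On $\mathbb C^n$ we use $\langle p,w\rangle=\operatorname{Re}\sum_j\bar p_jw_j$, and call $|w|=(|w_j|)_j$ the *amplitudes* of $w$. For $\theta\in\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, we set $R_\theta w=(e^{\mathbf i\theta_j}w_j)_j$ and write $\|\theta\|_{\mathbb T}$ for the distance from $\theta$ to $0$.

The symbols $c,C$ denote positive constants. They may depend on the problem data, on fixed exponents, and on a compact set of initial conditions, but not on $\gamma$, $\epsilon$, or $t$. We write $a\sim b$ if $a/b\to1$.

### 2.2. Linear flows on the torus

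The *Diophantine exponent* of $\omega\in\mathbb R^n$ is
$$\sigma=\inf\Big\{s>0 \;\Big|\; \inf_{k\in\mathbb Z^n\setminus\{0\}}\|k\|^s|k^\top\omega|>0\Big\}.$$
By Dirichlet's theorem, for every large $Q$ there is an integer vector with $0<\|k\|\le Q$ and $|k^\top\omega|\le CQ^{-(n-1)}$. Hence $\sigma\ge n-1$. Equality holds for almost every $\omega$, by the Borel–Cantelli lemma. By Schmidt's theorem [12], it also holds whenever the entries of $\omega$ are algebraic and linearly independent over $\mathbb Q$.

We need the following version of the standard ergodization estimates, cf. [9].

**Lemma 2.1** *(Equidistribution at small scales).* Let $s>\sigma$, and let $\psi:\mathbb R^n\to\mathbb R$ be compactly supported and Riemann integrable. As $\rho\to0$,
$$\frac1{L\rho^n}\int_0^L\sum_{l\in\mathbb Z^n}\psi\Big(\frac{\theta+t\omega-2\pi l}{\rho}\Big)dt\longrightarrow\frac1{(2\pi)^n}\int\psi,$$
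uniformly in $\theta$ and in $L\ge\rho^{-s}$.

*Proof.* By approximation from above and below, we may assume that $\psi$ is smooth. Poisson summation bounds the error by $CL^{-1}\sum_{k\ne0}|\hat\psi(\rho k)|/|k^\top\omega|$. Take $\sigma<s'<s''<s$. The numbers $k^\top\omega$ with $\|k\|\le Q$ are $cQ^{-s'}$-separated, so
$$\sum_{0<\|k\|\le Q}|k^\top\omega|^{-1}\le CQ^{s'}\log(2Q)\le CQ^{s''}.$$
Sum over the shells defined by $Q=1/\rho,2/\rho,4/\rho,\dots$. The rapid decay of $\hat\psi$ bounds the error by $C\rho^{-s''}/L\to0$. ∎

## 3. Problem statement

Let $n\ge2$ and let $A\in\mathbb R^{m\times n}$ have rows $a_i^\top$. Let $\phi$ be strictly convex with a locally Lipschitz gradient. For small $\gamma\ge0$, consider
$$\text{maximize } d^\top x-\gamma\phi(x)\quad\text{subject to } g(x)=Ax-b\le0. \tag{1}$$
Its primal-dual dynamics, for $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^m_{\ge0}$, is
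$$\dot x=d-\gamma\nabla\phi(x)-A^\top\lambda,\qquad\dot\lambda=[g(x)]^+_\lambda. \tag{2}$$
Split the constraints into $B=\{1,\dots,n\}$ and $S=\{n+1,\dots,m\}$, where $S$ may be empty. We assume that $B$ is a nondegenerate optimal basis of the linear program.

**(A1)** The matrix $A_B$ is invertible and, with $x_*=A_B^{-1}b_B$, the vectors $\delta_B=A_B^{-\top}d$ and $\delta_S=-g_S(x_*)$ are positive.

For $\gamma=0$, the primal-dual optimizer is $z_*=(x_*,\delta_B,0)$. For small $\gamma>0$, only its component $\lambda_B$ moves, by $O(\gamma)$, cf. [8]. Caratheodory solutions of (2) exist on $[0,\infty)$ and are unique, by [3, Lemma 4.3] for $\gamma>0$ and by [13, Theorem 2.5] for $\gamma=0$.

As in [2, 3], the *mode* at $z$ is the set of active projections,
$$q(z)=\{i\mid\lambda_i=0,\ g_i(x)<0\}.$$
The optimizer has mode $S$. An *excursion* of a solution is a connected component of $\{t\ge0\mid q(z(t))\ne S\}$. For the solution starting at $z_0$, let $N_\gamma(z_0)$ be the number of excursions. The *settling time* $T_\gamma(z_0)$ is the supremum of their union, or zero if there are none. We seek the behavior of $T_\gamma(\mathcal K)=\sup_{z_0\in\mathcal K}T_\gamma(z_0)$ as $\gamma\to0$, for compact $\mathcal K$.

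Let $\omega_1,\dots,\omega_n$ be the singular values of $A_B$, with orthonormal right singular vectors $v_1,\dots,v_n$. Define $P\in\mathbb R^{m\times n}$ by
$$P_{ij}=|a_i^\top v_j|/\omega_j\quad(i\in B),\qquad P_{ij}=|a_i^\top v_j|\quad(i\in S).$$
We make two genericity assumptions.

**(A2)** The Diophantine exponent $\sigma$ of $\omega$ is finite.

**(A3)** All $P_{ij}$ are positive, and the vectors $(P_{ij}/\delta_i)_j$, $i\in S$, are distinct.

Almost all data satisfying (A1) also satisfy (A2) and (A3), with $\sigma=n-1$. Finally, consider the polytopes
$$\mathcal P=\{r\ge0\mid Pr\le\delta\}\ \subset\ \mathcal P_B=\{r\ge0\mid P_Br\le\delta_B\}.$$
We call the problem *exposed* if $\mathcal P\ne\mathcal P_B$.

**Example 3.1** *(A redundant constraint changes the exponent).* Maximize $x_1+2x_2-\gamma\phi(x)$ subject to
$$x_1+x_2\le0,\qquad x_2\le0,\qquad x_2\le b_3,$$
where $b_3>0$. The last constraint is redundant. Here $x_*=0$, $\delta=(1,1,b_3)$, and $\omega_1=1/\omega_2=(1+\sqrt5)/2$, so $\sigma=1$. The rows of $(1+\omega_1^2)^{1/2}P$ are $(\omega_1,1)$, $(1,\omega_1)$, and $(\omega_1,1)$. The problem is therefore exposed exactly when $b_3<1$. By Theorem 4.8, the worst-case settling time is $\gamma^{-1/3+o(1)}$ if $b_3\ge1$, and of order $\gamma^{-3/5}$ if $b_3<1$. •

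## 4. Switching analysis of primal-dual dynamics

We assume (A1)–(A3) throughout. We first write (2) as a rotation subject to reaction forces. We then bound the settling time from above, and finally study the two effects that delay it.

Let $\tilde v_j=A_Bv_j/\omega_j$ be the left singular vectors, and set
$$w_j=v_j^\top(x-x_*)+\mathbf i\,\tilde v_j^\top(\lambda_B-\delta_B).$$
The map $z\mapsto(w,\lambda_S)$ is an isometry, and we use it to identify the two descriptions. Define $p_i\in\mathbb C^n$ and $u_i\ge0$ by
$$\begin{aligned}p_{ij}&=-\mathbf i\,a_i^\top v_j/\omega_j,& u_i&=[g_i(x)]^+_{\lambda_i}-g_i(x)&&(i\in B),\\ p_{ij}&=a_i^\top v_j,& u_i&=\lambda_i&&(i\in S).\end{aligned}$$
Then $y_i(w)=\langle p_i,w\rangle-\delta_i$ equals $-\lambda_i$ for $i\in B$ and $g_i(x)$ for $i\in S$. Put $J=\mathbf i\operatorname{diag}(\omega)$ and $G_j(w)=v_j^\top\nabla\phi\big(x_*+\sum_l(\operatorname{Re}w_l)v_l\big)$. Substitution in (2) gives
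$$\begin{gathered}\dot w=Jw-\sum_iu_ip_i-\gamma G(w),\\ y_i\le0,\quad u_iy_i=0\quad(i\in B),\qquad\dot u_i=[y_i]^+_{u_i}\quad(i\in S).\end{gathered} \tag{3}$$
We write $\zeta(t)=e^{-Jt}w(t)$, so that $\|\dot\zeta\|\le C(\sum_iu_i+\gamma)$ on bounded sets. A *free solution* is a solution of $\dot w=Jw-\gamma G(w)$. With $\lambda_S=0$, it solves (2) as long as all $y_i\le0$.

The maximum of $y_i$ over the torus $\{R_\theta w\}$ is the *protrusion*
$$h_i(w)=\sum_jP_{ij}|w_j|-\delta_i.$$
Indeed, for $r\ge0$,
$$y_i(R_\theta r)=h_i(r)-\sum_jP_{ij}r_j\big(1-\cos(\theta_j-\theta^i_j)\big),\qquad\theta^i_j=\arg p_{ij}\in\tfrac\pi2\mathbb Z. \tag{4}$$
Consider the compact set $\mathcal M=\{z\mid\lambda_S=0,\ |w|\in\mathcal P\}$. For $\gamma=0$, solutions starting in $\mathcal M$ are the rotations $e^{Jt}w(0)$ and remain in $\mathcal M$. Let $I=B\cup S$ if the problem is exposed, and $I=B$ otherwise. Dividing $w$ by $1+\max_{i\in I}h_i(w)^+/\delta_i$ shows that
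$$\operatorname{dist}(z,\mathcal M)\le\|\lambda_S\|+C\max_{i\in I}h_i(w)^+. \tag{5}$$

The next property is well known for $\gamma=\gamma'$, see [7].

**Lemma 4.1** *(Comparison of solutions).* Solutions and free solutions starting in a compact set are bounded, uniformly for small $\gamma$. Two such solutions $z,z'$ of (2), with parameters $\gamma,\gamma'$, satisfy
$$\|z(t)-z'(t)\|\le\|z(0)-z'(0)\|+C|\gamma-\gamma'|t.$$

*Proof.* In the derivative of $\frac12\|z-z'\|^2$, the terms containing $A$ cancel. The projections contribute a nonpositive term, because $[g]^+_\lambda-g$ is nonnegative and orthogonal to $\lambda$. By convexity of $\phi$, the derivative is thus at most $|\gamma-\gamma'|\,\|x-x'\|\,\|\nabla\phi(x')\|$. Taking $\gamma'=\gamma$ and $z'$ equal to the optimizer proves boundedness. The same computation applies to free solutions. Integration then gives the estimate. ∎

The largest open ball around $z_*$ on which all $y_i<0$ has radius $\min_i\delta_i/\|p_i\|$, and its section $\lambda_S=0$ lies in $\mathcal M$. Since $\mathcal P$ is a polytope and $n\ge2$, the set $\mathcal M$ has points outside the closed ball. By Lemma 4.1, solutions from these points need time at least $c/\gamma$ to enter it. We therefore use $\mathcal M$ itself as the target.

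**Lemma 4.2** *(Rate of approach for the linear program).* Let $\gamma=0$ and $s>\sigma$. If the problem is exposed, assume also $s\ge n+1$. Then
$$\operatorname{dist}(z(t),\mathcal M)\le Ct^{-2/s},$$
uniformly for initial conditions in a compact set.

*Proof.* Let $V=\frac12\|z-z_*\|^2$. By (3), $\dot V=-\sum_i\delta_iu_i$. Set
$$E(t)=V(t)-V(\infty)=\int_t^\infty\sum_i\delta_iu_i,\qquad D(t)=\operatorname{dist}(z(t),\mathcal M).$$
By Lemma 4.1, from time $t$ on, the solution stays within $D(t)$ of a rotation in $\mathcal M$, along which $V$ is constant. Hence $D$ is nonincreasing and $E\le CD$. We claim that there are $c_0,C_0>0$ such that
$$E(t)-E(t+C_0\epsilon^{-s/2})\ge c_0\epsilon\qquad\text{whenever }\epsilon=D(t+1)>0. \tag{6}$$

Note that $\epsilon$ is bounded, so $\mathcal I=[t,t+C_0\epsilon^{-s/2}]$ contains $[t,t+1]$ for large $C_0$. Suppose (6) fails. Then $\int_{\mathcal I}\sum_iu_i\le Cc_0\epsilon$. Thus $\zeta$ varies by at most $Cc_0\epsilon$ on $\mathcal I$, and some $t'\in[t,t+1]$ has $\|\lambda_S(t')\|\le Cc_0\epsilon$.

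Take $c_0$ small. Since $D(t')\ge\epsilon$, inequality (5) gives $i\in I$ with $h_i(\zeta(t'))\ge3c_1\epsilon$, where $c_1$ does not depend on $c_0$. By (4), there are a phase $\theta$ and a small constant $c_2$ such that, with $\rho=c_2\sqrt\epsilon$,
$$y_i(w(t''))\ge c_1\epsilon\qquad\text{if }t''\in\mathcal I\text{ and }\|\theta+t''\omega\|_{\mathbb T}\le2\rho.$$
Choose $c_2$ small and then $C_0$ large. By Lemma 2.1, the times $t''$ in the second half of $\mathcal I$ with $\|\theta+t''\omega\|_{\mathbb T}\le\rho$ have measure at least $c|\mathcal I|\rho^n$.

If $i\in B$, this contradicts $y_i\le0$. If $i\in S$, the problem is exposed and $s\ge n+1$. Each such $t''$ is preceded by an interval of length $\rho/\|\omega\|$ on which $\dot u_i\ge c_1\epsilon$. Hence $u_i(t'')\ge c\epsilon^{3/2}$, and
$$\int_{\mathcal I}u_i\ge cC_0\epsilon^{(n+3-s)/2}\ge cC_0\epsilon.$$
This is a contradiction for large $C_0$, which proves (6).

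Now either $E(t+1)\le E(t)/2$ or $D(t+1)\ge cE(t)$. In both cases $E$ loses a fixed fraction of its value within time $CE(t)^{-s/2}$. Summing a geometric series gives $E(t)\le Ct^{-2/s}$. Finally, (6) implies $D(t+1)\le E(t)/c_0$. ∎

We turn to the perturbation. For $r\ge0$, define
$$F_j(r)=\frac1{(2\pi)^n}\int_{\mathbb T^n}\cos\theta_j\,G_j(R_\theta r)\,d\theta,\qquad\alpha_i(r)=\sum_jP_{ij}F_j(r).$$
For example, $F(r)=r/2$ when $\phi=\frac12\|x\|^2$.

**Lemma 4.3** *(The perturbation shrinks every amplitude).* On bounded sets, $0\le F_j(r)\le Cr_j$, and $\alpha_i(r)>0$ if $r\ne0$. Moreover, as $L\to\infty$,
$$\frac1L\int_t^{t+L}e^{-Jt'}G(e^{Jt'}R_\theta r)\,dt'\longrightarrow R_\theta F(r),$$
uniformly in $t$, $\theta$, and bounded $r$.

*Proof.* In the integral defining $F_j$, pair $\theta_j$ with $\pi-\theta_j$. The integrand becomes
$$\tfrac12\cos\theta_j\;v_j^\top\big(\nabla\phi(x'+r_j\cos\theta_j\,v_j)-\nabla\phi(x'-r_j\cos\theta_j\,v_j)\big),$$
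where $x'$ does not depend on $\theta_j$. This lies in $[0,Cr_j]$, and strict convexity makes it positive when $r_j\cos\theta_j\ne0$.

By Weyl's theorem, the time average converges to the torus average. The latter is $R_\theta F(r)$, because $G_j(R_\theta r)$ is real and even in $\theta_j$. The averages are uniformly Lipschitz in $R_\theta r$, so convergence is uniform on bounded sets. A change of $t$ amounts to a rotation. ∎

**Lemma 4.4** *(Settling near $\mathcal M$).* There is $\epsilon_0>0$ such that $0<\gamma\le\epsilon\le\epsilon_0$ and $\operatorname{dist}(z_0,\mathcal M)\le\epsilon$ imply $T_\gamma(z_0)\le C\epsilon/\gamma$.

*Proof.* Consider first a free solution starting in $\mathcal M$, and write $\zeta(t)=R_\theta r$. By Lemma 4.3,
$$\zeta(t+L)=R_\theta\big(r-\gamma LF(r)\big)+\gamma Le,$$
where $\|e\|$ is as small as we wish if $L$ is fixed large and then $\gamma$ is small. Also $r-\gamma LF(r)\ge0$. So $h_i$ changes over this interval by $-\gamma L(\alpha_i(r)+O(\|e\|))$. Since $\alpha_i\ge c$ where $h_i\ge-\delta_i/2$, induction over intervals of length $L$ yields
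$$h_i(w(t))\le\max\{h_i(w(0))-c\gamma t,\,-\delta_i/2\}+C\gamma. \tag{7}$$

Take the point of $\mathcal M$ nearest to $z_0$ and multiply its $w$-coordinate by $1-C_1\epsilon$. For large $C_1$, (7) shows that the free solution from this point has all $h_i<0$ forever. It therefore solves (2), and the solution from $z_0$ stays within $C\epsilon$ of it.

For the latter solution, $\|\lambda_S\|\le C\epsilon$ at all times. By (7), all $y_i\le-\epsilon$ for $t\ge C_2\epsilon/\gamma$, if $C_2$ is large and $\epsilon_0$ is small. After a further time $C$ we have $\lambda_S=0$, and the mode is $S$ from then on. ∎

The first effect that delays settling is near-resonance, which can hide a protrusion for a long time.

**Lemma 4.5** *(Delay by near-resonance).* Let $s>\sigma$. There is $c>0$ with the following property. If $Q$ is large, $k\in\mathbb Z^n$, $0<\|k\|\le Q$, and $0<\gamma\le cQ^{-2-s}$, then some $z_0$ within $CQ^{-2}$ of $\mathcal M$ satisfies
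$$T_\gamma(z_0)\ge L:=\frac{\pi}{8|k^\top\omega|}.$$

*Proof.* Fix $r>0$ with $\max_ih_i(r)=0$, and choose $\theta$ with $k^\top\theta=\pi/4$. For $t\in[0,L]$, the number $k^\top(\theta+t\omega)$ is at distance at least $\pi/8$ from $\frac\pi2\mathbb Z$. Hence $\|\theta+t\omega-\theta^i\|_{\mathbb T}\ge\pi/(8Q)$ for every $i$.

Let $w_0=(1+\epsilon)R_\theta r$ with $\epsilon=c_1Q^{-2}$ and $c_1$ small. By (4), $y_i(e^{Jt}w_0)\le-\epsilon$ on $[0,L]$ for all $i$. On the other hand, take $i$ with $h_i(r)=0$. Lemma 2.1 gives $t_1\le CQ^s$ with $y_i(e^{Jt_1}w_0)\ge\epsilon\delta_i/2$. We also have $L\le CQ^s$.

The free solution from $w_0$ is within $C\gamma t$ of $e^{Jt}w_0$. For small $c$, it thus has all $y_i<0$ on $[0,L]$ and some $y_i>0$ at $t_1$. The solution of (2) from $z_0=(w_0,0)$ coincides with it on $[0,L]$. If $T_\gamma(z_0)<L$, that solution would always have mode $S$. It would then be free forever with all $y_i\le0$, a contradiction. ∎

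The second effect is the weak reaction of a slack constraint. Until the end of Theorem 4.7, **assume that the problem is exposed and $\sigma<n+1$.**

The polytope $\mathcal P$ then has a facet that is defined by none of the inequalities of $\mathcal P_B$. Let $r^0$ be in its relative interior. By (A3), $r^0>0$ and exactly one index $i$ has $h_i(r^0)=0$, with $i\in S$. Fix this $i$ and drop it from $p_i,u_i,y_i,h_i,\alpha_i$. Let $\mathcal R\subset\mathbb R^n_{>0}$ be a closed ball around $r^0$ on which $h_l<0$ for all $l\ne i$. For $r\in\mathcal R$, put
$$\begin{gathered}\beta_j=P_{ij}r_j,\qquad\kappa=\sum_j\beta_j\omega_j^2,\\ \nu=\frac1{\Gamma(\frac{n+1}2)}\Big(\frac{\kappa}{(2\pi)^{n+1}\prod_j\beta_j}\Big)^{1/2},\qquad\mu=\frac{36\|a_i\|^2\,\nu}{(n+1)(n+3)\kappa}.\end{gathered}$$
Let $\ell=(n+3)/2$ and fix $\sigma<s_1<s_2<n+1$. Call a state *quiet* if $\lambda_S=0$ and $\langle p,w\rangle\le0$.

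**Lemma 4.6** *(Averaging over excursions).* Suppose the state at time $t_0$ is quiet, with amplitudes $r\in\mathcal R$ and small protrusion $h=\epsilon>0$. Suppose also that $0\le\gamma\le\epsilon^{1+s_2/2}$. Then there is $L=\epsilon^{-s_1/2}+O(1)$ such that the state at $t_0+L$ is quiet and, on $[t_0,t_0+L]$:

1. $\zeta$ varies by at most $C\Delta$, where $\Delta=(\epsilon^\ell+\gamma)L=o(\epsilon)$;
2. there are $(1+o(1))\,\nu\epsilon^{\ell-2}L$ excursions, all to the mode $S\setminus\{i\}$;
3. $h$ has a net decrease of $(1+o(1))(\mu\epsilon^\ell+\alpha\gamma)L$.

The error terms are uniform as $\epsilon\to0$.

*Proof.* It suffices to argue along sequences with $\epsilon\to0$ and $r$ convergent, evaluating $\beta,\kappa,\nu,\mu,\alpha$ at the limit. Write $e^{Jt}\zeta(t_0)=R_{\theta^i+\theta(t)}r$, so that $\dot\theta=\omega$. By Lemma 2.1 with a fixed $\rho$, we can choose $L\in[\epsilon^{-s_1/2},\epsilon^{-s_1/2}+C]$ with $\theta(t_0+L)$ within distance $1$ of $(\pi,\dots,\pi)$. Since $s_1<s_2<n+1$, we have $\Delta=o(\epsilon)$.

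*Passages.* Let $\|\xi\|_\beta^2=\sum_j\beta_j\xi_j^2$, and let $\Sigma$ be the hyperplane orthogonal to $\omega$ for this norm. A *passage* is a time $t_k\in[t_0,t_0+L]$ at which $\theta(t_k)=\sqrt\epsilon\,\xi_k$ in $\mathbb T^n$, with $\xi_k\in\Sigma$ and $\|\xi_k\|_\beta\le2$. Passages are at distance at least $c$ from each other and from both endpoints. Put $\eta_k=1-\frac12\|\xi_k\|_\beta^2$.

Let $\chi$ be piecewise continuous on $[-1,1]$. Apply Lemma 2.1 with $\rho=\sqrt\epsilon$ to the function that equals $\chi(1-\frac12\|\xi\|_\beta^2)$ at $\xi+\hat t\omega$, for $\xi\in\Sigma$, $\|\xi\|_\beta\le2$, $\hat t\in[0,1]$, and vanishes elsewhere. Each passage contributes $\rho\chi(\eta_k)$ to the time integral. Rescaling the coordinates by $\sqrt{\beta_j}$, we obtain
$$\begin{aligned}\frac{\sum_k\chi(\eta_k)}{L\epsilon^{(n-1)/2}}&\longrightarrow\frac{\sqrt{\kappa/\prod_j\beta_j}}{(2\pi)^n}\int_{\xi\in\mathbb R^{n-1},\,\|\xi\|\le2}\chi\big(1-\tfrac12\|\xi\|^2\big)\,d\xi\\&=\nu\,\frac{n-1}2\int_{-1}^1\chi(\eta)(1-\eta)^{(n-3)/2}d\eta.\end{aligned} \tag{8}$$

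*The reaction during a passage.* Work on the maximal initial subinterval where $\|\zeta-\zeta(t_0)\|\le\sqrt{\epsilon\Delta}=o(\epsilon)$. There $y_l<0$ and $u_l=0$ for $l\ne i$. By (4), $y<0$ except within $C\sqrt\epsilon$ of a passage, and for bounded $\hat t$,
$$y(t_k+\sqrt\epsilon\,\hat t)=\epsilon\big(\eta_k-\tfrac12\kappa\hat t^2+o(1)\big).$$
The equation $\dot u=[y]^+_u$ with $u(t_0)=0$ gives
$$u(t)=\max_{t_0\le t'\le t}\int_{t'}^ty. \tag{9}$$
Put $\hat t_k=(2\eta_k^+/\kappa)^{1/2}$. By (9) and induction over the passages, $u$ vanishes except within $C\sqrt\epsilon$ of a passage. There, $\epsilon^{-3/2}u(t_k+\sqrt\epsilon\,\hat t)$ is uniformly within $o(1)$ of the function equal to
$$\tfrac\kappa6(\hat t+\hat t_k)^2(2\hat t_k-\hat t)\quad\text{on }[-\hat t_k,2\hat t_k]$$
and zero elsewhere. The integral of this function is $\frac98\kappa\hat t_k^4=\frac9{2\kappa}(\eta_k^+)^2$.

By (8), the variation of $\zeta$ is therefore $O(\Delta)=o(\sqrt{\epsilon\Delta})$. So the subinterval is all of $[t_0,t_0+L]$, claim 1 holds, and the final state is quiet. For $\chi(\eta)=(\eta^+)^2$, the limit in (8) is $8\nu/((n+1)(n+3))$. As $\|p\|=\|a_i\|$, we conclude that
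$$\|p\|^2\int_{t_0}^{t_0+L}u=(1+o(1))\,\mu\epsilon^\ell L. \tag{10}$$

*The number of excursions.* Within $C\sqrt\epsilon$ of a passage,
$$\dot y=\langle p,Jw\rangle-\|p\|^2u-\gamma\langle p,G(w)\rangle$$
is Lipschitz in time. Since $u$, $\dot u$, and $\gamma$ are $o(1)$, we have $\ddot y=\langle p,J^2w\rangle+o(1)=-\kappa+o(1)$ almost everywhere. Thus $y$ is strictly concave there, and the set $\{y\ge0\}\cup\{u>0\}$ is connected or empty. This is the set where the mode differs from $S$.

Each passage therefore produces at most one excursion. For any fixed $\eta>0$ and small $\epsilon$, it produces one if $\eta_k>\eta$ and none if $\eta_k<-\eta$. Claim 2 follows from (8).

*The change in protrusion.* The gradient $\nabla h(w)=(P_{ij}w_j/|w_j|)_j$ equals $p+o(1)$ whenever $u>0$, and
$$\dot h=-u\langle\nabla h(w),p\rangle-\gamma\langle\nabla h(\zeta),e^{-Jt}G(e^{Jt}\zeta)\rangle.$$
Integrate, using (10) for the first term and Lemma 4.3 with claim 1 for the second. This proves claim 3. ∎

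Iterating this lemma gives exact asymptotics.

**Theorem 4.7** *(Asymptotics of the switching).* Suppose the problem is exposed and $\sigma<n+1$. There is a nonempty open set $\mathcal U$ of initial conditions, whose closure meets $\mathcal M$, such that the following holds for each $z_0\in\mathcal U$.

1. For $\gamma=0$, the amplitudes converge to some $r\in\mathcal R$. With $\mu,\nu$ evaluated at $r$, as $t\to\infty$,
$$h(w(t))\sim\big(\tfrac{n+1}2\mu t\big)^{-\frac2{n+1}},\qquad\#\{\text{excursions up to }t\}\sim\frac\nu\mu\big(\tfrac{n+1}2\mu t\big)^{\frac2{n+1}}.$$
2. Evaluate $\alpha$ at the same $r$, and set $\epsilon_\gamma=(\alpha\gamma/\mu)^{2/(n+3)}$ and $\Lambda_n=(\pi/\ell)/\sin(\pi/\ell)$. As $\gamma\to0^+$,
$$T_\gamma(z_0)\sim\Lambda_n\frac{\epsilon_\gamma}{\alpha\gamma},\qquad N_\gamma(z_0)\sim\Lambda_n\frac{\nu}{\mu\epsilon_\gamma}.$$

*Proof.* Let $w^0=-R_{\theta^i}r^0$ and, for small $\varrho>0$,
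$$\mathcal U=\{z\mid\|w-w^0\|<\varrho,\ \|\lambda_S\|<h(w)\}.$$
Near $w^0$, all $y_l\le-c$ and $\langle p,w\rangle<0$. If the initial protrusion is $\epsilon$, then $\lambda_S$ vanishes within time $C\epsilon$, while $\zeta$ moves by $O(\epsilon^2+\gamma\epsilon)$. So, after at most one excursion, the state is quiet with protrusion $H_0\in[\epsilon/2,2\epsilon]$.

Apply Lemma 4.6 repeatedly, as long as the protrusion is at least $\bar\epsilon=\gamma^{2/(s_2+2)}$. We obtain consecutive windows with initial protrusions $H_0>H_1>\dots>0$, and $H_{k+1}/H_k\to1$ as $H_k\to0$. By claims 1 and 3, the amplitudes move by at most $C(H_k-H_{k+1})$ in window $k$. They therefore stay in $\mathcal R$ if $\varrho$ is small. Up to factors $1+o(1)$ as $H_k\to0$, the length of window $k$ and its number of excursions are
$$\int_{H_{k+1}}^{H_k}\frac{dH}{\mu H^\ell+\alpha\gamma}\qquad\text{and}\qquad\int_{H_{k+1}}^{H_k}\frac{\nu H^{\ell-2}\,dH}{\mu H^\ell+\alpha\gamma}, \tag{11}$$
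with coefficients evaluated at the current amplitudes.

If $\gamma=0$, the iteration never stops. Claim 3 forces $H_k\to0$, and the amplitudes converge. Summing (11) gives $t\sim h^{1-\ell}/((\ell-1)\mu)$ and an excursion count asymptotic to $\nu/(\mu h)$. This is part 1.

Now let $\gamma\to0^+$. Given $\eta>0$, fix a time $t^*$ at which the solution with $\gamma=0$ has $h<\eta$ and amplitudes at distance less than $\eta$ from $r$. By Lemma 4.1, the same holds for small $\gamma$. Windows starting before $t^*$ contribute $O(1)$ to the time and to the count. Later windows have $H_k\le2\eta$ and amplitudes within $C\eta$ of $r$. Moreover, $\bar\epsilon=o(\epsilon_\gamma)$. Sum (11), substitute $H=\epsilon_\gamma\xi$, and use
$$\int_0^\infty\frac{d\xi}{1+\xi^\ell}=\int_0^\infty\frac{\xi^{\ell-2}\,d\xi}{1+\xi^\ell}=\Lambda_n.$$
Letting $\eta\to0$, we find that the total length and excursion count of the windows have the asymptotics in part 2. The last window contains an excursion and has length $o(\epsilon_\gamma/\gamma)$. This gives the lower bounds on $T_\gamma$ and $N_\gamma$.

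It remains to control the solution after the last window. The state is then within $C\bar\epsilon$ of $\mathcal M$. By Lemma 4.4, it settles within a further time
$$L_1=C\bar\epsilon/\gamma=C\bar\epsilon^{-s_2/2}=o(\epsilon_\gamma/\gamma).$$
During this time, Lemma 4.1 keeps it within $C\bar\epsilon$ of a rotation in $\mathcal M$. So only constraint $i$ can switch, and $y\le C\bar\epsilon-c\|\theta(t)\|_{\mathbb T}^2$ for a phase with $\dot\theta=\omega$.

Define passages at scale $\sqrt{\bar\epsilon}$, with the radius $2$ replaced by a large constant. By (9), all excursions lie within $C\sqrt{\bar\epsilon}$ of a passage. The concavity argument in Lemma 4.6 allows at most one per passage. By Lemma 2.1, their number is $O(L_1\bar\epsilon^{(n-1)/2})=o(1/\epsilon_\gamma)$, which completes the proof. ∎

Part 1 shows that the rate $t^{-2/(n+1)}$ in Lemma 4.2 is attained. We can now answer the question of Section 3.

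**Theorem 4.8** *(Exponent of the settling time).* Assume (A1)–(A3). Let $\mathcal K$ be a compact neighborhood of $\mathcal M$ in $\mathbb R^n\times\mathbb R^m_{\ge0}$. Then
$$\limsup_{\gamma\to0^+}\frac{\log T_\gamma(\mathcal K)}{\log(1/\gamma)}=\frac{\tau}{\tau+2},\qquad\tau=\begin{cases}\max\{\sigma,n+1\}&\text{if the problem is exposed,}\\ \sigma&\text{otherwise.}\end{cases}$$
Moreover:

1. If the problem is exposed and $\sigma<n+1$, then for small $\gamma$,
$$c\gamma^{-\frac{n+1}{n+3}}\le T_\gamma(\mathcal K)\le C\gamma^{-\frac{n+1}{n+3}}.$$
2. If the problem is not exposed and $\sigma=n-1$, then $T_\gamma(\mathcal K)=\gamma^{-\frac{n-1}{n+1}+o(1)}$.

One of these two cases holds for almost all data, and whenever $A_B$ is rational.

*Proof.* Take $s$ as in Lemma 4.2 and $t_1=\gamma^{-s/(s+2)}$. By Lemmas 4.1 and 4.2, every solution from $\mathcal K$ satisfies
$$\operatorname{dist}(z(t_1),\mathcal M)\le Ct_1^{-2/s}+C\gamma t_1\le C\gamma^{2/(s+2)}.$$
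Lemma 4.4 gives $T_\gamma(\mathcal K)\le C\gamma^{-s/(s+2)}$. Every $s>\tau$ is admissible, and so is $s=n+1$ in case 1. This proves all the upper bounds.

The lower bound in case 1 follows from Theorem 4.7, since $\mathcal U$ meets $\mathcal K$. In all other cases $\tau=\sigma$. Let $0<s'<\sigma<s$. There are arbitrarily large $k$ with $|k^\top\omega|\le\|k\|^{-s'}$. Lemma 4.5 with $Q=\|k\|$ and $\gamma=cQ^{-2-s}$ shows that the upper limit is at least $s'/(s+2)$. Let $s',s\to\sigma$.

In case 2, define $Q$ by $\gamma=cQ^{-2-s}$ for every small $\gamma$, and take $k$ from Dirichlet's theorem. Lemma 4.5 gives $T_\gamma(\mathcal K)\ge c\gamma^{-(n-1)/(s+2)}$ for each $s>n-1$.

Finally, $\sigma=n-1$ for almost all data. If $A_B$ is rational, its singular values are algebraic and, by (A2), linearly independent over $\mathbb Q$. Schmidt's theorem again gives $\sigma=n-1$. ∎

**Remark 4.9** *(Rational data without genericity).* Let $\phi=\frac12\|x\|^2$, let $A_B$ be rational, and assume only (A1). Then $T_\gamma(\mathcal K)=O(\gamma^{-(n'+1)/(n'+3)})$ for every compact $\mathcal K$, where $n'\le n$ is the dimension of the rational span of the singular values.

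To see this, write $\omega=Z\omega'$, where $Z$ is an integer matrix and $\omega'\in\mathbb R^{n'}$ has algebraic, rationally independent entries. Redefine $h_i(w)=\max_{\theta\in\mathbb T^{n'}}y_i(R_{Z\theta}w)$ and $\mathcal M=\{\lambda_S=0,\ \max_ih_i\le0\}$. The proof of Lemma 4.2 uses only that $h_i+\delta_i$ is Lipschitz, positively homogeneous, and invariant under $e^{Jt}$, and that $y_i$ drops at most quadratically from its maximum. It thus applies on $\mathbb T^{n'}$ with $I=B\cup S$ and $s=n'+1$. The time average of $e^{-Jt}G(e^{Jt}\zeta)$ is $\zeta/2$. Hence the proof of Lemma 4.4 applies on bounded sets with $\alpha_i=(h_i+\delta_i)/2$. •

**Remark 4.10** *(A threshold for the dual gain).* Replace the dual equation by $\dot\lambda=K[g(x)]^+_\lambda$ with a scalar $K>0$, a case of the gains considered in [3]. The substitution $\lambda=\sqrt K\lambda'$ gives (2) with data $\sqrt KA$ and $\sqrt Kb$. This scales $\mathcal P_B$ by $K^{-1/2}$ and preserves both $\sigma$ and the inequalities $P_Sr\le\delta_S$. If $S\ne\emptyset$, the problem is therefore exposed exactly when
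$$K<K_*=\Big(\max_{i\in S}\max_{r\in\mathcal P_B}(Pr)_i/\delta_i\Big)^2.$$
For $\sigma=n-1$, the exponent drops from $\frac{n+1}{n+3}$ to $\frac{n-1}{n+1}$ at $K=K_*$. •

## 5. Conclusions

We have determined the exponent of the time at which the primal-dual dynamics of a nearly linear program makes its last switch. The mode can identify the optimal basis while the continuous state is still far from the optimizer. The delay comes from near-resonances among the singular values of the basis and from the weak reaction of slack constraints to grazing.

Our results are asymptotic in $\gamma$ for fixed data, and their constants are not uniform over problems. We have not counted the switches outside the setting of Theorem 4.7. That count, degenerate linear programs, and discretizations with small step size remain to be studied.
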